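# Existence of the Moments Ratio in Poisson Structural Equation Models: A Generic Criterion and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when the moments ratio of Park and Park exists, that is, when all nodes of a Poisson structural equation model have finite variance. We give an exact answer for every graph and almost all edge weights, with arbitrary signs. Either every node has moments of all orders, or some node has no moment of any positive order. A finite family of linear programs tells which case holds, and telling the cases apart is NP-hard. We then show that no effective criterion covers the remaining weights. There is a fixed four-layer graph with fixed weights for which it is undecidable, given rational baseline rates, whether the last node has finite variance.

## 1 Introduction

Poisson directed acyclic graphical (DAG) models describe directional relationships among counts. Park and Raskutti [11, 12] identify them by comparing conditional variances with conditional means. Park and Park [10] introduce a ratio of second moments, and use it to learn Poisson structural equation models (SEMs), in which each log rate is affine in the parent counts. Recent methods also rely on integrability. Song, Park and Park [14] require a square-integrable curvature, and Deng, Lee and Aragam [4] assume exponential tails.

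It is known that such expectations can diverge. Positive feedback of raw counts through a log link is explosive in time series, which is why counts are usually transformed first [5, 16]. The closest result we know is that of Papamichalis, Ruane and Papamichalis [9, Theorem 3], where raw-count feedback destroys multi-step predictive moments in a network state-space model. In the other direction, [10] notes that negative weights give exponential tails. When the signs are mixed, one path can suppress the growth along another, and we know of no earlier criterion for this case.

The main objective of this work is to determine which Poisson SEMs have finite variances. We solve the problem outside a null set of weights, and prove that it is undecidable in general.

Undecidability of expectations is known for probabilistic programs [7, 8], where loops and tests simulate a machine. A Poisson SEM has no loops, no tests and no products of counts. We follow Richardson [13] in embedding Hilbert's tenth problem into an analytic question. That powers of two independent bases can encode the integers is due to Hieronymi [6], in first-order logic. Our encoding must work inside a single expectation and under Poisson noise.

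### 1.1 Our Contributions

- We give a necessary and sufficient condition for finite variances on every DAG, for almost all weights (Theorem 3.4). It does not involve the intercepts or the overall scale of the weights.
- We show that the condition is NP-hard to check (Proposition 3.2), and that it reduces to a sign rule on graphs without short cycles (Corollary 3.5).
- We realize every computably enumerable set as the set of infinite-variance members of a one-parameter family of Poisson SEMs (Theorem 3.6). Hence the existence of the moments ratio is undecidable.

Section 2 sets up the problem and compares it with the existence problem for Poisson Markov random fields (MRFs). Section 3 presents the criterion and the main results, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Poisson SEMs

### 2.1 Problem Set-up and Notations

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$, labelled so that $k\to j$ implies $k<j$. For $S\subset V$, let $\mathrm{Ch}(S)$ be the set of nodes with a parent in $S$. The weight matrix $\Theta=(\theta_{jk})$ has $\theta_{jk}\ne0$ exactly when $k\to j$. We call this edge, and the parent $k$ of $j$, *positive* or *negative* according to the sign of $\theta_{jk}$. The Poisson SEM with intercepts $\theta_j$ is

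$$
X_j\mid X_{1:(j-1)}\sim\mathrm{Poisson}(\lambda_j(X)),\qquad \lambda_j=e^{\eta_j},\qquad \eta_j(x)=\theta_j+(\Theta x)_j .
$$

A node is *light* if $\mathbb E X_j^r<\infty$ for all $r>0$, and *explosive* if $\mathbb E X_j^r=\infty$ for all $r>0$.

### 2.2 Poisson SEM and its Moments

The moments ratio of [10], for a node $j$ and a set $J$ of non-descendants, is

$$
\frac{\mathbb E X_j^2}{\mathbb E\left[\mathbb E(X_j\mid X_J)+\mathbb E(X_j\mid X_J)^2\right]} .
$$

By Jensen's inequality, both terms are finite exactly when $\mathbb E X_j^2<\infty$.

This fails already on a chain $1\to2\to3$ with positive weights, by the mechanism described in [9]. For every $r>0$,

$$
\mathbb E\lambda_3^r=e^{r\theta_3}\,\mathbb E\exp\left\{(e^{r\theta_{32}}-1)e^{\theta_2+\theta_{21}X_1}\right\}=\infty,
$$

because $P(X_1=x)=e^{-O(x\log x)}$. The tail conditions in the literature avoid this only by excluding every positive edge.

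**Proposition 2.1.** *If all edges are negative, every node has a finite moment generating function. Otherwise, some node satisfies $P(X_j\ge u)\ge\exp(-C\log u\,\log\log u)$ for some $C$ and all large $u$.*

The proof is in Appendix A. For a fixed model with a positive edge, the exponential tail condition of [4] therefore fails. The bounded sample assumption of [10] also fails, with probability tending to one as the sample size grows.

Identifiability itself is not at stake. For $m\le j$ and $q_x=P(X_j=x\mid X_{1:(m-1)})$, the Cauchy–Schwarz inequality gives the classical relation $2q_0q_2\ge q_1^2$. Equality holds exactly when $\lambda_j$ is conditionally constant, so this relation can replace the ratio in the identifiability proof of [10].

### 2.3 Comparison to Poisson MRF

A Poisson MRF exists if and only if none of its weights is positive [2, 15], whereas a Poisson SEM always exists. However, $\mathbb E\lambda_j^r$ is the normalizing constant of the SEM tilted by $e^{r\eta_j(x)}$. The normalizability problem thus returns when one asks for moments, and it is no longer settled by the signs.

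## 3 Algorithm

We search for a cheap way to make some rate enormous. For $S\subset V$, let $R(S)=V\setminus(S\cup\mathrm{Ch}(S))$.

**Definition 3.1.** A pair $(S,v)$ with $S\subset V$ and $v\in[0,\infty)^p$ is a *runaway pair* if

- **(R1)** $S\cap\mathrm{Ch}(S)=\emptyset$, and $v$ vanishes outside $R(S)$;
- **(R2)** $(\Theta v)_l\ge1$ for $l\in S$, and $(\Theta v)_l\le1$ for $l\in R(S)$;
- **(R3)** some node has a positive parent in $S$ and no negative parent in $S$.

The pair is *strict* if $(\Theta v)_l<1$ on $R(S)$, and $(\Theta v)_k\ne(\Theta v)_l$ whenever $k,l\in S$ are a positive and a negative parent of the same node.

Informally, the nodes of $R(S)$ are forced to the values $\tau v_l$, for a large $\tau$. The nodes of $S$ then reach size at least $e^\tau$ on their own, and the node in (R3) receives a doubly exponential rate.

> **Algorithm 1: Runaway Search**
>
> **Input:** a weight matrix $\Theta$.
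>
> For each $S\subset V$ that satisfies (R3) and $S\cap\mathrm{Ch}(S)=\emptyset$, test by linear programming whether some $v\ge0$ satisfies (R1) and (R2).
>
> **Return:** "runaway" if some test succeeds, and "light" otherwise.

### 3.1 Computational Complexity

Algorithm 1 solves at most $2^p$ linear programs. Unless $\mathrm P=\mathrm{NP}$, no polynomial time method can replace it.

**Proposition 3.2.** *For rational $\Theta$, the existence of a runaway pair is NP-complete. Even with weights in $\{-1,1,2\}$, it is NP-hard to distinguish models with an explosive node from models whose nodes are all light.*

The proof is in Appendix C.

### 3.2 Theoretical Guarantees

#### 3.2.1 Assumptions

Our only assumption rules out accidental ties between growth rates. Let $\Theta_{UJ}$ be the submatrix with rows $U$ and columns $J$.

**Assumption 3.3 (General Position).** For all nonempty $U,J\subset V$, if $\Theta_{UJ}u=\mathbf 1$ has a real solution $u$, then the rows of $\Theta_{UJ}$ are linearly independent.

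#### 3.2.2 Main Results

**Theorem 3.4.** *Consider any Poisson SEM.*

*(a) If there is no runaway pair, then every node is light.*

*(b) If there is a strict runaway pair, then some node is explosive.*

*(c) Under Assumption 3.3, a strict runaway pair exists whenever a runaway pair does. On each DAG, the assumption holds for Lebesgue almost all weights.*

The proof is in Appendix B. For almost all weights, the moments ratios therefore all exist if and only if Algorithm 1 returns "light". There is no intermediate case: if each node has a finite moment of some positive order, then each node has all moments. Lowering the intercepts or multiplying $\Theta$ by a small positive constant does not change the answer.

**Corollary 3.5.** *If there is no path $i\to k\to m$ of two positive edges, then every node is light. If there is such a path, then some node is explosive in each of the following cases:*

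1. *$\theta_{ki}>\theta_{li}$ for all $l\ne k$;*
2. *all edges are positive;*
3. *the skeleton has no cycle of length three or four.*

The corollary, proved in Appendix C, does not need Assumption 3.3. Case 3 includes the indegree-one graphs simulated in [10].

One might hope to handle ties by a finer expansion. Our second result shows that this is impossible. Call a model *rational* if its baseline rates $e^{\theta_j}$ and rate ratios $e^{\theta_{jk}}$ are rational numbers. Recall that a set is *computably enumerable* if it consists of the inputs on which some program halts.

**Theorem 3.6.** *Let $\mathcal C\subset\{1,2,\dots\}$ be computably enumerable. For each statement below, there are a DAG, weights in $\mathbb Z\log2+\mathbb Z\log3$, positive rationals $c_j$ and integers $m_j\ge0$ such that the model with baseline rates $e^{\theta_j}=c_jt^{m_j}$ satisfies that statement for every positive integer $t$.*

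*(a) All nodes other than $p$ are light, $\mathbb E X_p<\infty$, and*

$$
\mathbb E X_p^2=\infty\iff t\in\mathcal C .
$$

*Moreover, no directed path has more than three edges.*

*(b) Node $p$ is explosive if $t\in\mathcal C$, and light otherwise.*

*In particular, no algorithm decides whether all nodes of a rational Poisson SEM have finite variance.*

The last claim follows from (a) by taking $\mathcal C$ to be the halting set. Taking $\mathcal C$ to be the primes gives a model whose variance is infinite exactly when $t$ is prime. Part (b) shows that, for a given node, no algorithm even separates "all moments finite" from "no moment finite".

The proof is in Appendix D. The difficulty is to represent integer unknowns. Rates can be multiplied but need not be integers, while counts are integers but follow their rates only up to large errors. We use a $2\times2$ determinant of large counts. It is an integer, and when the counts come from good rational approximations to $\log3/\log2$, it can be read from rates with vanishing error.

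#### 3.2.3 Poisson SEM with a Diamond Graph Example

Take the edges $1\to2\to4$ and $1\to3\to4$, with $\theta_{21}=a>0$, $\theta_{31}=b>0$, $\theta_{42}=1$ and $\theta_{43}=-1$. A runaway pair must have $S=\{2\}$, and (R2) becomes $av_1\ge1\ge bv_1$. This agrees with the formula

$$
\mathbb E\lambda_4^r=e^{r\theta_4}\,\mathbb E\exp\left\{(e^r-1)e^{\theta_2+aX_1}-(1-e^{-r})e^{\theta_3+bX_1}\right\}.
$$

Node 4 is light if $a<b$ and explosive if $a>b$. At the tie $a=b$, its $r$th moment is finite exactly when $r\le\theta_3-\theta_2$. Hence the dichotomy can fail without Assumption 3.3.

Now let $a<b$, and give node 3 a new root as a negative parent. This creates a strict runaway pair. Thus one negative edge, however weak, can destroy all moments of node 4.

## 4 Future Works

Theorem 3.6 uses two incommensurable weights. If the weights themselves are rational, rather than the rate ratios, we have proved only NP-hardness and do not know whether the problem is decidable. We also leave open decidability for three layers; two layers are always light by Corollary 3.5. Lastly, our results concern population moments. It would be useful to know how empirical moments ratio scores behave at explosive nodes.

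## A Poisson Estimates and Proof for Proposition 2.1

Let $D(x,\lambda)=x\log(x/\lambda)-x+\lambda$, with $0\log0=0$. We collect some standard facts.

**Lemma A.1.** *Let $Y\sim\mathrm{Poisson}(\lambda)$, and let $X$ follow a Poisson SEM.*

*(i) $D(x,\lambda)\ge(\sqrt x-\sqrt\lambda)^2$ and $D(x,\lambda)\ge x\log(x/\lambda)-x$.*

*(ii) $P(Y=x)\ge e^{-D(x,\lambda)}/(e\sqrt x)$ for integers $x\ge1$.*

*(iii) $P(\lambda/2\le Y\le2\lambda)\ge1/2$ for $\lambda\ge8$.*

*(iv) $\mathbb E\exp\{\frac12\sum_{l\in J}D(X_l,\lambda_l(X))\}\le3^{|J|}$ for every $J\subset V$.*

*(v) For $r>0$, $\mathbb E X_j^r<\infty$ if and only if $\mathbb E\lambda_j^r<\infty$.*

*Proof.* The first bound in (i) is $\log u\ge1-1/u$ at $u=\sqrt{x/\lambda}$, and the second is immediate. Part (ii) follows from $x!\le e\sqrt x(x/e)^x$, and (iii) from Chebyshev's inequality.

The two Chernoff bounds give $P(D(Y,\lambda)\ge u)\le2e^{-u}$, so $\mathbb E e^{D(Y,\lambda)/2}\le3$. Successive conditioning yields (iv). Part (v) follows from (iii) and $\mathbb E Y^r\le C_r(1+\lambda^r)$. ∎

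By (v), we work with moments of rates throughout.

*Proof for Proposition 2.1.* If all edges are negative, then $\lambda_j\le e^{\theta_j}$, which gives the first claim.

Otherwise, let $j$ be the first node with a positive parent $k$. All nodes before $j$ have bounded rates. Hence, with probability at least $c\,e^{\theta_kx}/x!$, we have $X_k=x$ and all other nodes before $j$ equal zero. Given this event, $X_j\ge\frac12e^{\theta_j+\theta_{jk}x}$ with probability at least $1/2$ when $x$ is large. Choose $x$ of order $\log u$. ∎

## B Proof for Theorem 3.4

### B.1 Part (a)

Assume that there is no runaway pair, and put $I_m(x)=\sum_{l<m}D(x_l,\lambda_l(x))$. We consider sequences of pairs $(x,N)$ with $x\in\mathbb Z_{\ge0}^p$ and $N\to\infty$, and suppress the sequence index.

**Lemma B.1.** *If $I_m(x)=O(N)$ and $\eta_m(x)\ge-O(N)$, then $x_k=o(N)$ for every positive parent $k$ of $m$.*

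*Proof.* Let $m$ be the first node for which this fails. We construct a runaway pair.

**Step 1: the large nodes.** Along a subsequence, the largest count among the positive parents of $m$ is at least a positive multiple of $N$, and is attained at a fixed node $k$. Replace $N$ by $x_k$, which preserves both hypotheses. Since $\eta_m\ge-O(N)$, the negative parents of $m$ also have counts $O(N)$.

Pass to a further subsequence on which $\lambda_l/N$ converges in $[0,\infty]$ for each $l<m$. Lemma A.1(i) gives $|\sqrt{x_l}-\sqrt{\lambda_l}|=O(\sqrt N)$. Thus $\lambda_l/N\to\infty$ exactly when $x_l/N\to\infty$. In particular, $\lambda_k/N$ has a finite limit. The limit is positive, since $D(x_k,\lambda_k)/N\ge\log(N/\lambda_k)-1$. Define

$$
S_0=\{k\}\cup\{l<m:\lambda_l/N\to\infty\}.
$$

Eventually $x_l\ge N$ for all $l\in S_0$. Also, $k$ is the only parent of $m$ in $S_0$.

**Step 2: their earlier children are suppressed.** Let $j<m$ belong to $\mathrm{Ch}(S_0)$. We claim that $\limsup\eta_j/N<0$.

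Otherwise, $\eta_j\ge-o(N)$ along a subsequence. The lemma holds for $j$, and $I_j\le I_m$, so the positive parents of $j$ have counts $o(N)$. The lower bound on $\eta_j$ then forces the same for its negative parents. This contradicts $j$ having a parent in $S_0$.

Hence $\lambda_j\to0$, so $j\notin S_0$. Moreover, $D(x_j,\lambda_j)\ge x_j(-\eta_j-1)$ gives $x_j=O(1)$.

**Step 3: a linear system.** Let $R_0=\{1,\dots,m-1\}\setminus(S_0\cup\mathrm{Ch}(S_0))$. Set $u_l=x_l/\log N$ on $R_0$, and $u_l=0$ elsewhere. A node $l\in S_0\cup R_0$ has no parent in $S_0$, and its parents in $\mathrm{Ch}(S_0)$ have bounded counts. Therefore

$$
(\Theta u)_l=\frac{\log\lambda_l+O(1)}{\log N}.
$$

We have $\log\lambda_l\ge\log N-O(1)$ on $S_0$ and $\log\lambda_l\le\log N+O(1)$ on $R_0$. Thus, for every $\epsilon>0$, some $v\ge0$ supported on $R_0$ satisfies

$$
(\Theta v)_l\ge1-\epsilon\quad(l\in S_0),\qquad(\Theta v)_l\le1+\epsilon\quad(l\in R_0).
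$$

The set of feasible $\epsilon$ is a projection of a polyhedron, and so is closed. Fix a solution $v$ for $\epsilon=0$.

**Step 4: extension.** Start from $S=S_0$. For $l=m,\dots,p$ in turn, add $l$ to $S$ if it has no parent in $S$ and $(\Theta v)_l\ge1$. The added nodes have no children before $m$, so (R1) and (R2) hold. Node $m$ satisfies (R3). This is a runaway pair, a contradiction. ∎

Fix $m$ and $r>0$, and suppose that $r\eta_m-I_m/2$ is unbounded above. Then there is a sequence with $N:=\eta_m(x)\to\infty$ and $I_m(x)\le2rN$. Lemma B.1 gives $\eta_m(x)\le o(N)$, which is absurd. Hence $\lambda_m^r\le Ce^{I_m/2}$, and Lemma A.1(iv) shows that $m$ is light. ∎

### B.2 Part (b)

Let $(S,v)$ be strict and put $h=\Theta v$. Choose $\gamma\in(0,1)$ with $h_l\le\gamma$ on $R(S)$.

For a node of $\mathrm{Ch}(S)$, consider its parents in $S$ with the largest value of $h$. By strictness, they are all positive or all negative. Call the node *excited* or *inhibited* accordingly. By (R3) there is an excited node, and we let $m$ be the first.

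For large $\tau$, let $\mathcal E_\tau$ be the event that every $l<m$ meets the requirement

$$
\begin{cases}
X_l=\lfloor\tau v_l\rfloor & \text{if } l\in R(S),\\
\lambda_l/2\le X_l\le2\lambda_l & \text{if } l\in S,\\
X_l=0 & \text{if } l\in\mathrm{Ch}(S).
\end{cases}
$$

Suppose that all nodes before some $l\le m$ meet their requirements. If $l\in S\cup R(S)$, it has no parent in $S$, so $\eta_l=\tau h_l+O(1)$. Consequently each earlier $k\in S$ has a count of order $e^{\tau h_k}$. If $l\in\mathrm{Ch}(S)$, its parents in $S$ with the largest $h$ therefore dominate $\eta_l$. This gives $\eta_l\le-ce^\tau$ if $l$ is inhibited, and $\eta_l\ge ce^\tau$ if it is excited, for some $c>0$.

For $l<m$, the conditional probability of meeting the requirement is thus at least $1/2$ on $S\cup\mathrm{Ch}(S)$. On $R(S)$ it is at least $\exp\{-\lambda_l-O(\tau^2)\}$. Hence $P(\mathcal E_\tau)\ge\exp\{-O(e^{\gamma\tau})\}$, and for every $r>0$,

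$$
\mathbb E\lambda_m^r\ge\exp\{rce^\tau-O(e^{\gamma\tau})\}\to\infty .\qquad∎
$$

### B.3 Part (c)

Let $(S,v)$ be a runaway pair, let $J$ be the support of $v$, and put $U=\{l\in S\cup R(S):(\Theta v)_l=1\}$. By Assumption 3.3, the rows of $\Theta_{UJ}$ are independent. A small perturbation of $v$ on $J$ therefore makes all inequalities in (R2) strict.

Distinct nodes $k,l\in S$ have different rows on $J$. Otherwise $v_J/(\Theta v)_k$ would solve $\Theta_{\{k,l\}J}u=\mathbf 1$ with dependent rows. A second small perturbation thus makes the values of $\Theta v$ on $S$ distinct, and the pair becomes strict.

For the last claim, fix any $\Theta$ and let $\sigma\in(0,\infty)^p$. For each $(U,J)$ with dependent rows, fix $c\ne0$ with $c^\top\Theta_{UJ}=0$. If $\mathrm{diag}(\sigma)\Theta$ violates the assumption at $(U,J)$, then $\sum_{l\in U}c_l/\sigma_l=0$. Hence $\mathrm{diag}(\sigma)\Theta$ satisfies the assumption for almost all $\sigma$.

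The set of violating matrices is semialgebraic, hence measurable. By Fubini's theorem, there is one $\sigma$ that works for almost all $\Theta$. Since $\Theta\mapsto\mathrm{diag}(\sigma)\Theta$ is a linear bijection of $\mathbb R^E$, the violating set is null. ∎

## C Proof for Proposition 3.2 and Corollary 3.5

### C.1 Proposition 3.2

The set $S$ is a certificate that linear programming can check, so the problem is in NP.

For hardness, take a Boolean formula in conjunctive normal form. Create a root $o$, two nodes $k$ and $m$, and a node $c$ for each clause. For each literal $\ell$, with negation $\bar\ell$, create a root $a_\ell$ and nodes $s_\ell$ and $\ell$. Define the nonzero rows of $\Theta$ by

$$
(\Theta v)_k=v_o,\qquad(\Theta v)_m=v_k-\sum_cv_c,\qquad(\Theta v)_c=2v_o-\sum_{\ell\in c}v_\ell,
$$

$$
(\Theta v)_\ell=-v_{s_\ell},\qquad(\Theta v)_{s_\ell}=2v_o-v_{a_\ell}+v_{a_{\bar\ell}} .
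$$

Given a satisfying assignment, set $v_o=1$ and $v_\ell=v_{a_\ell}=2$ for true $\ell$, with all other coordinates zero. Together with $S=\{k\}\cup\{s_\ell:\ell\text{ is false}\}$, this is a strict runaway pair.

Conversely, let $(S,v)$ be a runaway pair. By (R2), no root or literal lies in $S$. The only positive edge leaving a non-root is $k\to m$. So (R3) forces $k\in S$, which gives $v_o\ge1$, and it excludes all clauses from $S$. Each clause then lies in $R(S)$, so by (R2) it contains a literal with $v_\ell>0$.

The nodes $s_\ell$ and $s_{\bar\ell}$ have only root parents, and their values of $\Theta v$ sum to at least 4. Hence one of them lies in $S$, and (R1) gives $v_\ell v_{\bar\ell}=0$. The literals with $v_\ell>0$ are therefore consistent and satisfy the formula. Theorem 3.4(a) and (b) complete the proof. ∎

### C.2 Corollary 3.5

By (R3), some node of $S$ has a positive outgoing edge. By (R2), it also has a positive incoming edge. Theorem 3.4(a) gives the first claim.

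In case 1, take $S=\{k\}$ and $v=e_i/\theta_{ki}$, where $e_i$ is a coordinate vector. This pair is strict.

In cases 2 and 3, let $v$ be a large multiple of $e_i$. Go through the nodes $l$ with $\theta_{li}>0$ in order, and put $l$ in $S$ unless it already has a parent there. Then (R1) and (R2) hold, with $\Theta v\le0$ on $R(S)$.

In case 2, either $k\in S$ or $k\in\mathrm{Ch}(S)$, so (R3) holds, and there are no negative parents. In case 3, the absence of triangles gives $k\in S$, and the absence of four-cycles means that no node has two parents in $S$. Both pairs are strict, and Theorem 3.4(b) applies. ∎

## D Proof for Theorem 3.6

### D.1 Results from Number Theory

The Davis–Putnam–Robinson–Matiyasevich theorem [3] gives an integer polynomial $P(t,y_1,\dots,y_s)$ such that $t\in\mathcal C$ exactly when $P(t,\cdot)$ has a zero in $\mathbb Z_{\ge0}^s$. Replacing each unknown by a sum of four squares, we may assume that $P$ is even in each $y_i$. Then it does not matter whether zeros are sought in $\mathbb Z^s$ or in $\mathbb Z_{\ge0}^s$.

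Let $d\ge1$ bound the degree of $P$ in $y$, and define the homogenization

$$
\widetilde P(t;y_0,\dots,y_s)=y_0^dP(t,y_1/y_0,\dots,y_s/y_0).
$$

Let $\xi=\log3/\log2$. By Baker's theorem [1, Theorem 3.1], there is an integer $\kappa\ge3$ with $|a-b\xi|\ge b^{-\kappa}$ for all integers $a$ and $b\ge2$. Consecutive continued fraction convergents $a/b$ and $a'/b'$ of $\xi$ satisfy

$$
|a-b\xi|<1/b',\qquad|a'-b'\xi|<1/b',\qquad ab'-a'b=\pm1, \tag{1}
$$

with alternating signs. In particular, $b'<b^\kappa$ when $b\ge2$.

**Lemma D.1.** *For large $T$ and each integer $1\le x\le T$, there are nonnegative integers $z,z'=O(\sqrt T)$ such that*

$$
2^z3^{-z'}=x\left(1+O(T^{-1/(2\kappa)})\right),
$$

*uniformly in $x$.*

*Proof.* The last convergent $a/b$ with $b\le\sqrt T$ has $b\ge T^{1/(2\kappa)}$. Since $a$ and $b$ are coprime, there are integers $z$ and $0\le z'<b$ with $|z-z'a/b-\log_2x|\le1/b$. By (1), $|z-z'\xi-\log_2x|\le2/b$. This gives the approximation, and also $0\le z=O(\sqrt T)$. ∎

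### D.2 The Base Model

The base model has two layers and does not depend on $t$. All roots are independent $\mathrm{Poisson}(1)$ variables. One root $Z_0$ sets the scales

$$
H=2^{Z_0},\qquad T=H^L,\qquad\Gamma=TH^{-2d-2},\qquad\text{where }L=\kappa(2d+2)+1.
$$

For each $i\in\{*,0,1,\dots,s\}$, the second layer has two nodes $A_i$ and $B_i$. Each of these has two roots $Z,Z'$ of its own as parents, and has rate $2^Z3^{-Z'}$. Let $\beta_i$ be the rate of $B_i$, and put $\rho_i=2^{A_i}3^{-B_i}$. For $0\le i\le s$, define

$$
n_i=A_*B_i-A_iB_*,\qquad w_i=\beta_i(\rho_*-1)-\beta_*(\rho_i-1).
$$

The quantity $w_i$ is designed to approximate the left side of the exact identity

$$
B_i\log\rho_*-B_*\log\rho_i=n_i\log2. \tag{2}
$$

Lastly, define the nonnegative penalty

$$
\Phi=\sum_{i\in\{*,0,\dots,s\}}\left[\left(\frac{\beta_i}T\right)^{4d}+\left(\frac{T(\rho_i-1)}H\right)^{4d}\right]+(3w_0-2)^2+4^d\widetilde P(t;w)^2 .
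$$

From now on, constants may depend on $t$.

**Lemma D.2.** *If $t\notin\mathcal C$, then $\mathbb E[e^{c\Gamma}\mathbf 1(\Phi\le1)]<\infty$ for all $c>0$.*

*Proof.* Let $I=\sum_iD(B_i,\beta_i)$. Consider a configuration with $\Phi\le1$, $I\le H\Gamma$ and $H$ large. The first condition gives

$$
\beta_i\le T,\qquad|\rho_i-1|\le H/T,\qquad|w_i|\le2H,\qquad\tfrac13\le w_0\le1,\qquad|\widetilde P(t;w)|\le2^{-d}.
$$

By the second condition and Lemma A.1(i),

$$
|B_i-\beta_i|\le\sqrt I\,(2\sqrt T+\sqrt I)\le3TH^{-d-1/2}.
$$

Also $\log\rho_i=O(H/T)$ and $\log\rho_i-(\rho_i-1)=O(H^2/T^2)$. Hence (2) yields

$$
w_i-n_i\log2=O(H^{1/2-d})+O(H^2/T)=O(H^{1/2-d}).
$$

The only integer multiple of $\log2$ in $[1/3,1]$ is $\log 2$ itself, so $n_0=1$ for large $H$.

The gradient of $\widetilde P(t;\cdot)$ is $O(H^{d-1})$ on a box of radius $O(H)$. By homogeneity,

$$
(\log2)^d\,|\widetilde P(t;n)|\le2^{-d}+O(H^{-1/2}).
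$$

Since $\log2>1/2$, the integer $\widetilde P(t;n)$ vanishes for large $H$. Then $P(t,n_1,\dots,n_s)=0$, contradicting $t\notin\mathcal C$.

Therefore, on $\{\Phi\le1\}$, we have $\Gamma<I/H$ whenever $H$ is large. Thus $c\Gamma\le I/2+C$ on this event, and Lemma A.1(iv) applies. ∎

**Lemma D.3.** *If $t\in\mathcal C$, then $\mathbb E[e^{c\Gamma}\mathbf 1(\Phi\le1/2)]=\infty$ for all $c>0$.*

*Proof.* Fix a nonnegative integer zero $(y_1,\dots,y_s)$ of $P(t,\cdot)$, put $y_0=1$, and fix a large constant $K$. Take convergents as in (1) with $ab'-a'b=1$ and $b'\to\infty$. Choose the least $Z_0$ with $T\ge Kb'$, so that $T\le2^LKb'$. Set

$$
(A_*,B_*)=(a,b),\qquad(A_i,B_i)=(a,b)+y_i(a',b')\quad(0\le i\le s).
$$

Then $n_i=y_i$. By (1), every $\log\rho_i=(A_i-\xi B_i)\log2$ is $O(1/T)$.

For $K$ large, all these counts lie in $[1,T]$. By Lemma D.1, we can choose the other roots, of size $O(\sqrt T)$, so that each rate matches its count up to a factor $1+O(T^{-1/(2\kappa)})$.

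Identity (2) now gives $w_i\to y_i\log2$. Hence $\widetilde P(t;w)\to0$ and $(3w_0-2)^2\to(3\log2-2)^2<0.01$. Moreover,

$$
T(\rho_i-1)/H\to0,\qquad \limsup\beta_i/T\le(1+\max_ly_l)/K .
$$

For $K$ large, it follows that eventually $\Phi\le1/2$.

The chosen root values have probability at least $\exp\{-O(\sqrt T\log T)\}$. Since $D(x,x(1+\delta))=O(x\delta^2)$ for small $\delta$, Lemma A.1(ii) shows that the second layer has conditional probability at least $\exp\{-O(T^{1-1/\kappa})\}$. Both exponents are $o(\Gamma)$, because $\Gamma=T^{1-(2d+2)/L}$ and $(2d+2)/L<1/\kappa\le1/3$. The expectation is therefore at least $e^{c\Gamma-o(\Gamma)}$, which tends to infinity. ∎

It remains to turn these expectations into moments of a node. Call a product of integer powers of the variables $2^{X_j}$ and $3^{X_j}$, over nodes $j$ of the base model, a *monomial*. In particular, $H$, $\beta_i$ and $\rho_i$ are monomials. A positive rational multiple of a monomial is a valid rate for a new node, with weights in $\mathbb Z\log2+\mathbb Z\log3$.

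Each function $F$ below has a finite expansion

$$
F=\sum_lf_l\,t^{m_l}M_l=F_+-F_-. \tag{3}
$$

Here the nonzero integers $f_l$, the exponents $m_l\ge0$ and the monomials $M_l$ do not depend on $t$. The nonnegative sums $F_+$ and $F_-$ collect the terms with $f_l>0$ and $f_l<0$.

### D.3 Part (a)

Let $\bar Z$ be the sum of the roots of the base model, and put $\Lambda=2^{L\bar Z}$. Then $\Gamma\le\Lambda$, and all $A_i$ and $B_i$ have rates at most $\Lambda^{1/L}$. Expand

$$
F=\Lambda+\Gamma(1-\Phi)
$$

as in (3), and note that $F\le2\Lambda$. Let $g_l=f_l/3$ if $f_l>0$, and $g_l=4|f_l|/3$ otherwise. Add the nodes

$$
Q\sim\mathrm{Poisson}(\Lambda),\qquad Y_l\sim\mathrm{Poisson}\left(g_lt^{m_l}M_l4^{-Q}\right),\qquad X_p\sim\mathrm{Poisson}\left(2^{\sum_l\mathrm{sign}(f_l)Y_l}\right).
$$

This model has the required form and four layers.

**The other nodes are light.** The rates in the first two layers are at most $\Lambda$, which has all moments because $\bar Z$ is Poisson. Given the roots of the base model, the $r$th moment of the rate of $Y_l$ is at most

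$$
C\exp\left\{C\bar Z+C\Lambda^{1/L}-(1-4^{-r})\Lambda\right\},
$$

by the Poisson moment generating function. This is bounded uniformly in $\bar Z$.

**The last node.** Conditionally on the base model and $Q$, the choice of $g_l$ gives

$$
\mathbb E(\lambda_p^2\mid\cdot)=\exp(4^{-Q}F),\qquad\mathbb E(\lambda_p\mid\cdot)=\exp\left\{4^{-Q}(F_+-2F_-)/3\right\}\le\exp(4^{-Q}F/3).
$$

Now average over $Q$, given the base model. The event $Q\ge1$ contributes to either moment at most

$$
\mathbb E\left[\exp(2\Lambda4^{-Q})\mathbf 1(Q\ge1)\mid\Lambda\right]\le e^2+e^{\Lambda/2}P(Q\le\log_4\Lambda\mid\Lambda).
$$

This is uniformly bounded, since the last probability is $\exp\{-\Lambda+O(1+\log^2\Lambda)\}$.

The event $Q=0$ has probability $e^{-\Lambda}$. It contributes at most 1 to the first moment and exactly $e^{\Gamma(1-\Phi)}$ to the second. Hence $\mathbb E\lambda_p<\infty$, and $\mathbb E\lambda_p^2$ is finite exactly when $\mathbb E e^{\Gamma(1-\Phi)}$ is. Finally,

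$$
e^{\Gamma/2}\mathbf 1(\Phi\le1/2)\le e^{\Gamma(1-\Phi)}\le1+e^\Gamma\mathbf 1(\Phi\le1),
$$

so Lemmas D.2 and D.3 prove (a). ∎

### D.4 Part (b)

This time, expand $F=T^{8d}H\Gamma(2\Phi-1)$ as in (3). Add to the base model the nodes $Y_l\sim\mathrm{Poisson}(|f_l|t^{m_l}M_l)$, and write $Y=\sum_l\mathrm{sign}(f_l)Y_l$. Then add

$$
Q\sim\mathrm{Poisson}(2^Y),\qquad Q'\sim\mathrm{Poisson}(\Gamma),\qquad X_p\sim\mathrm{Poisson}(2^{Q'-Q}).
$$

Fix $r>0$, put $\delta=1-2^{-r}$, and let $\mathbb E_0$ denote expectation given the base model. Then

$$
\mathbb E_0\lambda_p^r=e^{(2^r-1)\Gamma}\,\mathbb E_0\exp(-\delta2^Y). \tag{4}
$$

Given the base model, $Y$ is a difference of independent Poisson variables with means $F_+$ and $F_-$.

**The case $t\in\mathcal C$.** On $\{\Phi\le1/2\}$ we have $F_+\le F_-$, so $Y\le0$ with conditional probability at least $1/2$. The last factor in (4) is then at least $1/(2e)$. Lemma D.3 gives $\mathbb E\lambda_p^r=\infty$.

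**The case $t\notin\mathcal C$.** By Lemma D.2, the event $\{\Phi\le1\}$ makes a finite contribution. On $\{\Phi>1\}$, we have

$$
\beta_i\le T\Phi^{1/(4d)},\qquad\rho_i\le2\Phi^{1/(4d)}.
$$

Each term in the expansion of $2\Phi-1$ has total degree at most $4d$ in $(\beta,\rho)$, with a coefficient that is $O(T^{4d})$. Each term is therefore $O(T^{8d}\Phi)$. Since $\Phi\le2\Phi-1$, there is $C\ge1$ such that

$$
F_++F_-\le CT^{8d}F,\qquad F\ge T^{8d}H\Gamma .
$$

Let $u=\delta/(2CT^{8d})$. Using $\delta2^Y\ge uY$ and $e^{\pm u}-1\le\pm u+u^2$, we obtain

$$
\mathbb E_0\exp(-\delta2^Y)\le\mathbb E_0e^{-uY}\le\exp\left\{-uF+u^2(F_++F_-)\right\}\le e^{-uF/2}\le e^{-\delta H\Gamma/(4C)}.
$$

Thus, on $\{\Phi>1\}$, the quantity (4) is at most $\exp\{\Gamma(2^r-\delta H/(4C))\}$, which is a bounded function of $H$. Hence $\mathbb E\lambda_p^r<\infty$ for every $r>0$. ∎
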